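# A SHORT PROOF THAT PRGDA ESCAPES SADDLE POINTS IN MINIMAX AND BILEVEL OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Perturbed Recursive Gradient Descent Ascent (PRGDA) is stated to find a second-order stationary point of a stochastic nonconvex-strongly-concave minimax problem with $\tilde O(\kappa^3\epsilon^{-3})$ gradients, with a companion result for bilevel problems. We prove both gradient bounds by one short argument. A scalar recursion for the inner loop is applied first to one run and then to the difference of two runs. The only imported estimate is Freedman's inequality.

The printed statements need corrections. The main one is that the sample Hessians, and not only their mean, must be Lipschitz. We show by a counterexample that both theorems are false without this condition.

## 1 INTRODUCTION

Many learning tasks take the hierarchical form

$$\min_{x\in\mathbb R^{d_1}}\Phi(x):=f(x,y^*(x)),\qquad y^*(x)=\arg\min_{y\in\mathbb R^{d_2}}g(x,y),\tag{1}$$

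where $f=\mathbb E F(\cdot;\xi)$, $g=\mathbb E G(\cdot;\zeta)$, and $g$ is strongly convex in $y$. The minimax problem is the case $G=-F$. We call $x$ an $(\epsilon,\epsilon_H)$ second-order stationary point if $\|\nabla\Phi(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2\Phi(x))\ge-\epsilon_H$.

### 1.1 Minimax Optimization

Xian, Huang and Huang (2025), below XHH, introduced PRGDA and stated the bound $\tilde O(\kappa^3\epsilon^{-3})$. Our comments and numbering refer to the anonymous review version of their paper.

Their proof bounds three coupled errors and then compares two runs started at distance $r_0$. The comparison has a gap. With $\epsilon/C_1$ the gradient error and $L_\Phi$ the smoothness constant of $\Phi$, their Lemma 10 needs $C_1\ge8\epsilon/(\epsilon_Hr_0)$. Their Lemma 4 imposes $r_0\le\epsilon/(L_\Phi C_1)$. Together these force $\epsilon_H\ge8L_\Phi$, where the curvature condition is empty.

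We instead bound the *difference* of the two runs' errors by the length of the path traced by their difference.

### 1.2 Bilevel Optimization

For general $G$, XHH state that $\tilde O(\kappa^3\epsilon^{-3})$ gradients of $F$ and $\tilde O(\kappa^7\epsilon^{-3})$ gradients of $G$ suffice. Their proof repeats the error analysis and uses the same Lemma 10. In our proof the two problems differ in one lemma only.

### 1.3 Contributions

- We prove the gradient complexities of both theorems for PRGDA, with the parameter orders of XHH. Section 6.3 lists every departure from the printed statements.
- We show that the theorems fail if only the mean Hessians are Lipschitz, so the literal statements cannot be proved.

Table 1: Comparison of the two proofs.

| Step | XHH | This paper |
|---|---|---|
| Inner loop | Co-coercivity, function values, gradient mappings | One scalar recursion |
| Decrease of $\Phi$ | One lemma for each phase | One sum |
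| Escape | Induction, with the gap above | One weighted sum |
| Bilevel case | Error analysis repeated | One lemma replaced |
| Imported estimates | Azuma, four propositions, SREDA and StocBiO lemmas | Freedman |

## 2 RELATED WORK

### 2.1 Stochastic Minimax and Bilevel Optimization

The inner loop of PRGDA comes from SREDA (Luo et al. (2020)), which uses the recursive estimator of Nguyen et al. (2017) and Fang et al. (2018). Nguyen et al. (2017) observed that this estimator contracts on strongly convex problems, and we rely on that idea. The hypergradient estimator is from StocBiO (Ji et al. (2021)).

Huang et al. (2025) escape saddle points in bilevel problems with $\tilde O(\epsilon^{-4})$ gradients. Xu et al. (2026) adapt PRGDA and the error recursion of XHH to differential privacy. We know of no other proof of the theorems of XHH.

### 2.2 Perturbed Gradient Descent

Comparing two runs that differ along the bottom eigenvector is due to Jin et al. (2017). Ge et al. (2019), Li (2019) and Chen et al. (2021) extended this to variance reduction. From that line of work we take the splitting (10), the spectral bound in Lemma 5, and the accounting by average movement in Lemma 3. The resampling inequality in Lemma 5 is standard; see the forking lemma of Bellare and Neven (2006). Our main addition is the path-length estimate of Lemma 4, which removes the induction from the escape argument.

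### 2.3 Stabilization by Noise

Multiplicative noise can stabilize an unstable equilibrium (Arnold et al. (1983); Mallick and Marcq (2004)). Ziyin et al. (2021) show this for SGD. Our counterexample realizes the effect inside the recursive estimator.

## 3 PRELIMINARY

Write $z=(x,y)$ and $d=d_1+d_2$. Matrix norms are spectral. As in XHH, $\Phi\ge\Phi^*$, and every sample gradient is within $\sigma$ of its mean.

**Assumption 1.** Each $g(x,\cdot)$ is $\mu$-strongly convex.

**Assumption 2.** For every sample, $\nabla F$ and $\nabla G$ are $L$-Lipschitz.

**Assumption 3.** For every sample, $\nabla_x^2F$, $\nabla^2_{xy}F$, $\nabla_y^2F$, $\nabla^2_{xy}G$ and $\nabla_y^2G$ are $\rho$-Lipschitz.

The bilevel case needs two more assumptions.

**Assumption 4.** $f$ is $M$-Lipschitz.

**Assumption 5.** The second derivatives of $\nabla_yg$ are $\nu$-Lipschitz.

Let $\kappa=L/\mu$ and $\epsilon_H=\sqrt{\rho_\Phi\epsilon}$. As in XHH, $\rho_\Phi$ is the known Lipschitz bound for $\nabla^2\Phi$. It equals $4\sqrt2\kappa^3\rho$ for minimax problems (Luo et al. (2021)) and has order $\kappa^5$ for bilevel problems (Huang et al. (2025)). We use only its size.

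Replacing $F(z)$ by $\rho^2L^{-3}F(Lz/\rho)$, and likewise $G$, we assume $L=\rho=1$. This replaces $\epsilon$ by $\rho\epsilon/L^2$. Constants in $O$, $\lesssim$ and $\asymp$ depend only on $\sigma$, $M$, $\nu$, $\Phi(x_0)-\Phi^*$ and the initial value of $\|\nabla_yg\|$.

## 4 THE ALGORITHM FOR MINIMAX OPTIMIZATION

We recall PRGDA. Here $F_S$ and $G_S$ are averages over a fresh batch of $S$ samples.

**Algorithm 1 (PRGDA).** Start in the descent phase. For $t=0,\dots,T-1$, compute $v_t$ as described below and then proceed by phase.

- *Descent phase.* If $\|v_t\|\ge\epsilon$, set $x_{t+1}=x_t-\eta v_t/\|v_t\|$. Otherwise set $m=t$ and $x_{t+1}=x_t+p$, with $p$ uniform in the ball of radius $r$, and enter the escaping phase.
- *Escaping phase.* If $\sum_{j=m+1}^t\eta_H^2\|v_j\|^2\le(t-m)\bar D$, set $x_{t+1}=x_t-\eta_Hv_t$, and return $x_m$ if $t=m+t_{thres}$. Otherwise shorten this step so that $\sum_{j=m+1}^t\|x_{j+1}-x_j\|^2=(t-m)\bar D$. The phase is then *broken*, and descent resumes.

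**Algorithm 2 (inner loop).** The state is $(z,a,u)$, where $a$ estimates $\nabla f(z)$ and $u$ estimates $\nabla_yg(z)$. Iteration $t$ starts at $z=(x_{t-1},y_t)$, with $x_{-1}=x_0$.

1. If $q$ divides $t$, *refresh*: $a\leftarrow\nabla F_{S_1}(z)$ and $u\leftarrow\nabla_yG_{S_3}(z)$.
2. Make $K$ *moves* $z\to z^+$, numbered $k=0,\dots,K-1$. Move $0$ replaces $x_{t-1}$ by $x_t$. Each later move replaces $y$ by $y-\lambda u$. At each move update
$$a\leftarrow a+\nabla F_{S_2}(z^+)-\nabla F_{S_2}(z),\qquad u\leftarrow u+\nabla_yG_{S_4}(z^+)-\nabla_yG_{S_4}(z),$$
using the same batch at both points. Let $u_{t,k}$ be the value of $u$ after move $k$.
3. Keep the state with the least $\|u_{t,k}\|$. Call it $(z_t,a_t,u_t)$, where $z_t=(x_t,y_{t+1})$.

In the minimax case the batches for $a$ and $u$ are shared, and $v_t$ is the $x$-block of $a_t$. Our $u$ then has the opposite sign to that of XHH.

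## 5 THE ALGORITHM FOR BILEVEL OPTIMIZATION

Only $v_t$ changes. Write $a_t=(a^{(1)},a^{(2)})$ for the $x$- and $y$-blocks. Draw $H_j=\nabla_y^2G_{B'}(z_t)$ for $j=1,\dots,Q$, and then $J=\nabla_{xy}^2G_{S_5}(z_t)$. Set

$$\pi_0=a^{(2)},\qquad\pi_j=(I-\alpha H_j)\pi_{j-1},\qquad v_t=a^{(1)}-\alpha J\sum_{j=0}^Q\pi_j.\tag{2}$$

## 6 CONVERGENCE ANALYSIS

Let $\chi=1$ for minimax problems and $\chi=\kappa^2$ for bilevel problems, and put $\Lambda=\kappa\chi$. Fix $0<\epsilon\le1/\kappa$ and $0<\delta<1$. Define

$$\iota=\lceil C\log(2d\kappa/(\epsilon\delta))\rceil,\qquad h=\epsilon/(\Lambda\iota^7).$$

The constant $C$ is chosen last, so $\iota$ exceeds any hidden constant. The notation $\tilde O$ hides powers of $\iota$. The parameters are

$$\begin{gathered}
\eta=h,\quad\bar D=h^2,\quad r=\frac h{2\iota^5},\quad\eta_H=\frac1{\Lambda\iota^2},\quad t_{thres}=\tau:=\Big\lceil\frac\iota{\eta_H\epsilon_H}\Big\rceil,\\
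\lambda=1,\quad K=\lceil2\kappa\rceil+1,\quad q=\lceil\chi/\epsilon\rceil,\quad T=\lceil8\eta_H(\Phi(x_0)-\Phi^*)/h^2\rceil+2\tau,\\
S_3=\lceil\iota^4/h^2\rceil,\quad S_4=\lceil\iota^3/h\rceil,\quad S_1=\lceil S_3/\chi^2\rceil,\quad S_2=\lceil S_4/\chi^2\rceil.
\end{gathered}\tag{3}$$

All have the orders prescribed by XHH. As there, $y_0$ is first improved so that $\|\nabla_yg(x_0,y_0)\|\le h$. The bounds include this cost.

### 6.1 Main Theorem for Minimax Optimization

**Theorem 1.** *Under Assumptions 1–3, PRGDA with parameters (3) returns an $(\epsilon,\sqrt{\rho_\Phi\epsilon})$ second-order stationary point with probability at least $1-\delta$. It uses $\tilde O(\kappa^3\epsilon^{-3})$ stochastic gradients.*

### 6.2 Main Theorem for Bilevel Optimization

Set also $\alpha=1$, $Q=\lceil2\kappa\iota\rceil$ and $S_5=B=S_1$. Take $B'=B$ if every $G(x,\cdot;\zeta)$ is convex, and $B'=\lceil\kappa B\rceil$ otherwise.

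**Theorem 2.** *Under Assumptions 1–5, the same guarantee holds for bilevel problems, with*

- *$\tilde O(\kappa^3\epsilon^{-3})$ gradients of $F$ and $\tilde O(\kappa^7\epsilon^{-3})$ gradients of $G$;*
- *$\tilde O(\kappa^5\epsilon^{-4})$ Jacobian-vector products;*
- *$\tilde O(\kappa^6\epsilon^{-4})$ Hessian-vector products for convex samples, and $\tilde O(\kappa^7\epsilon^{-4})$ in general.*

### 6.3 Relation to the Printed Statements

XHH impose Assumption 3 on $f$ and $g$ only. The samplewise form is the one used by Ji et al. (2021), Chen et al. (2021) and Xu et al. (2026). The weaker form does not suffice, as Appendix D shows.

**Proposition 1.** *Suppose Assumption 3 is imposed only on $f$ and $g$. Take any parameters of the stated orders at bounded $\kappa$:*

$$\eta_H=\tilde\Theta(1),\quad\bar D=\tilde\Theta(\epsilon^2),\quad r=\tilde O(\epsilon),\quad S_2,q=\tilde\Theta(\epsilon^{-1}),\quad t_{thres}=\tilde O(\epsilon^{-1/2}).$$

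*For every small $\epsilon$ there are minimax and bilevel instances, with $d=4$ and all problem constants $O(1)$, on which PRGDA returns a point with $\lambda_{\min}(\nabla^2\Phi)=-\epsilon^{0.45}$ with probability at least $1/7$.*

There are four other differences.

1. **Domain.** XHH allow a convex constraint on $y$ in the minimax case, and we do not. With a constraint, $\rho_\Phi$ need not exist: $f=xy-y^2/2$ on $y\ge0$ gives $\Phi=\max(x,0)^2/2$.
2. **Refresh point.** Their pseudocode refreshes at $(x_t,y_t)$ and then counts move $0$ a second time. We refresh at $(x_{t-1},y_t)$, as SREDA does and as their error bound (16) presupposes.
3. **Range of $\epsilon$.** We state $\epsilon\le1/\kappa$ explicitly. Up to logarithms, it says that their $t_{thres}$ in Theorem 1, and their $S_2$ in Theorem 2, are at least one.
4. **Hessian-vector count.** They print $\kappa^6\epsilon^{-4}$, but their formula (84) evaluates to $\kappa^7\epsilon^{-4}$. We obtain $\kappa^6$ only for convex samples, a case that includes the setting of Ji et al. (2021).

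## 7 CONCLUSION

The inner loop of PRGDA halves its residual in every iteration. For one run, this bounds the gradient error by the recent movement. For two runs, it bounds the difference of the errors by the movement of their difference. These two bounds give descent and escape for both problems.

## REFERENCES

L. Arnold, H. Crauel, and V. Wihstutz. Stabilization of linear systems by noise. *SIAM J. Control Optim.*, 21, 1983.

M. Bellare and G. Neven. Multi-signatures in the plain public-key model and a general forking lemma. *ACM CCS*, 2006.

Z. Chen, D. Zhou, and Q. Gu. Faster perturbed stochastic gradient methods for finding local minima. arXiv:2110.13144, 2021.

C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*, 2018.

R. Ge, Z. Li, W. Wang, and X. Wang. Stabilized SVRG: Simple variance reduction for nonconvex optimization. arXiv:1905.00529, 2019.

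M. Huang, X. Chen, K. Ji, S. Ma, and L. Lai. Efficiently escaping saddle points in bilevel optimization. *JMLR*, 26, 2025.

K. Ji, J. Yang, and Y. Liang. Bilevel optimization: Convergence analysis and enhanced design. *ICML*, 2021.

C. Jin, R. Ge, P. Netrapalli, S. M. Kakade, and M. I. Jordan. How to escape saddle points efficiently. *ICML*, 2017.

Z. Li. SSRGD: Simple stochastic recursive gradient descent for escaping saddle points. arXiv:1904.09265, 2019.

L. Luo, H. Ye, Z. Huang, and T. Zhang. Stochastic recursive gradient descent ascent for stochastic nonconvex-strongly-concave minimax problems. *NeurIPS*, 2020.

L. Luo, Y. Li, and C. Chen. Finding second-order stationary points in nonconvex-strongly-concave minimax optimization. arXiv:2110.04814, 2021.

K. Mallick and P. Marcq. Noise-induced reentrant transition of the stochastic Duffing oscillator. arXiv:cond-mat/0403039, 2004.

L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

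L. M. Nguyen, K. Scheinberg, and M. Takáč. Inexact SARAH algorithm for stochastic optimization. *Optim. Methods Softw.*, 36, 2021.

J. A. Tropp. Freedman's inequality for matrix martingales. *Electron. Commun. Probab.*, 16, 2011.

W. Xian, F. Huang, and H. Huang. Escaping saddle point efficiently in minimax and bilevel optimizations. *IJCAI*, pp. 6659–6668, 2025.

D. Xu, Y. Tao, M. Ding, C. Fan, and D. Wang. Finding differentially private second order stationary points in stochastic minimax optimization. arXiv:2602.01339, 2026.

L. Ziyin, B. Li, J. B. Simon, and M. Ueda. SGD with a constant large learning rate can converge to local maxima. arXiv:2107.11774, 2021.

## A MINIMAX OPTIMIZATION

For Theorem 1, read $\chi=1$ and $\Lambda=\kappa$. We keep the symbols because everything except the proof of Lemma 1 also covers Theorem 2. Freedman's inequality is stated in Appendix C.

### A.1 Notation

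An event is *negligible* if its probability is at most $(d\kappa\iota/\epsilon)^{O(1)}e^{-c\iota}$ for an absolute $c>0$. A union of polynomially many such events has probability at most $\delta$ when $C$ is large.

Put $\beta=\sqrt{h/\iota}$. Since $\epsilon_H\asymp\kappa\sqrt{\Lambda\epsilon}\le\Lambda$, we have $\kappa\tau\asymp(\iota h)^{-1/2}$ and $\iota\le\tau\le2^\iota$. Hence

$$\kappa\tau h\asymp\beta,\qquad\kappa\tau\beta\asymp\frac1\iota,\qquad\frac\iota{\sqrt{S_4}}\le\beta,\qquad\beta\sqrt{K(q+\tau)}\lesssim\frac1\iota.\tag{4}$$

Let $\ell_t=\|x_t-x_{t-1}\|$, with $\ell_t=0$ for $t\le0$. Descent steps have length $h$. The first $n$ steps of an escaping phase, counting the perturbation, have squared lengths summing to at most $nh^2$. An interval that starts inside such a phase reaches its start when extended backwards by at most $\tau$ steps. So for every interval $\mathcal I$ of iterations,

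$$\sum_{t\in\mathcal I}\ell_t^2\le(|\mathcal I|+\tau)h^2.\tag{5}$$

We analyze the variant of Algorithm 2 that always keeps the last state. Lemma 2 shows that it coincides with PRGDA outside a negligible event.

The estimation errors are $\theta=u-\nabla_yg(z)$ and $\psi=a-\nabla f(z)$. A subscript $t$ denotes their values at $z_t$. When two runs use the same samples, primes mark the second run and hats mark differences, as in $\hat z=z-z'$.

### A.2 Proof of Theorem 1

**Lemma 1.** *There is a map $\Gamma$ with $\Gamma(x,y^*(x))=\nabla\Phi(x)$ whose derivative has norm $O(\chi)$ and is $O(\Lambda)$-Lipschitz. Put $e_t=v_t-\Gamma(z_t)$. For two runs with the same samples, possibly identical, the following holds outside a negligible event. Whenever $\|\psi_t\|,\|\psi'_t\|\le\chi h$,*

$$\|e_t\|\lesssim\Lambda h,\qquad\|\hat e_t\|\lesssim\Lambda\beta\|\hat z_t\|+\kappa\|\hat\psi_t\|.\tag{6}$$

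*Proof for minimax problems.* Take $\Gamma=\nabla_xf$. Then $e_t$ is the $x$-block of $\psi_t$. ∎

By the implicit function theorem, $y^*$ is $C^1$ and $\kappa$-Lipschitz. So $\Phi$ is $C^2$ and $\|\nabla^2\Phi\|\lesssim\Lambda$.

A move $\Delta z=z^+-z$ changes $u$ by $A\Delta z$ and $\theta$ by $(A-\bar A)\Delta z$. Here $A$ and $\bar A$ are the Jacobians of $\nabla_yG_{S_4}$ and $\nabla_yg$, averaged over the segment $[z,z^+]$. For a refresh, let $A$ and $\bar A$ be the Jacobians of $\nabla_yG_{S_3}$ and $\nabla_yg$ at $z$. Call a run *good* if, throughout:

- **(i)** $\|A-\bar A\|\le2\beta$, and the analogous matrices for $a$ differ by at most $2\chi\beta$;
- **(ii)** $\|\theta\|\le h$, $\|\psi\|\le\chi h$, and the first bound in (6) holds.

**Lemma 2 (one run).** *A run is good outside a negligible event, and a good run coincides with PRGDA. In a good run, $U_t=\|u_{t,0}\|+h$, with $U_{-1}=0$, satisfies*

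$$U_t\le\tfrac12U_{t-1}+\ell_t+3h,\qquad\sum_{t\in\mathcal I}U_t^2\lesssim(|\mathcal I|+\tau)h^2,\tag{7}$$

$$\|y_{t+1}-y^*(x_t)\|\le\kappa U_t,\qquad\|v_t-\nabla\Phi(x_t)\|\lesssim\Lambda U_t.\tag{8}$$

*Proof.* Each segment is fixed before its batch is drawn, and sample Jacobians have norm at most $1$. So Freedman's inequality and (4) give (i).

Since $2\beta\le1/(2\kappa)$, the $y$-block $A_y$ of $A$ has spectrum in $[1/(2\kappa),1]$. The moves in $y$ therefore satisfy

$$u_{t,k+1}=(I-A_y)u_{t,k},\qquad\|I-A_y\|\le1-\tfrac1{2\kappa}.\tag{9}$$

Thus $\|u_{t,k}\|$ decreases strictly until it vanishes, after which the state is constant. The last state is therefore the one PRGDA selects. Also $\|u_t\|\le\|u_{t,0}\|/2$.

While $\|\theta\|\le h$, a refresh changes $u$ by at most $2h$. Move $0$ changes $u$ by at most $\ell_t$. With $U_0\le3h$, this gives the recursion in (7). Hence $U_t\le6h+\sum_{j\ge0}2^{-j}\ell_{t-j}$, and Minkowski's inequality with (5) gives the sum in (7).

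Iteration $t$ has one move of length $\ell_t$ and $K-1$ moves of length at most $U_t$. So the squared lengths of the moves since the last refresh sum to $O(K(q+\tau)h^2)$. This holds up to and including a first update with $\|\theta\|>h$, because each move is determined before its update.

From a refresh onward, $\theta$ is a sum of martingale differences. The refresh contributes $S_3$ terms of norm at most $\sigma/S_3$. Each move contributes $S_4$ terms of norm at most $2\|\Delta z\|/S_4$. Freedman's inequality and (4) give

$$\|\theta\|\lesssim\iota/\sqrt{S_3}+\beta h\sqrt{K(q+\tau)}\lesssim h/\iota.$$

So there is no first violation. The same computation with $S_1,S_2$ gives $\|\psi\|\le\chi h$, and Lemma 1 completes (ii).

Finally, $\|\nabla_yg(z_t)\|\le U_t$. Strong convexity and Lemma 1 give (8). ∎

**Lemma 3 (descent).** *A good run returns a point $x_m$ within $T$ iterations, and $\|\nabla\Phi(x_m)\|\le\epsilon$.*

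*Proof.* We sum $\langle v_t,x_{t+1}-x_t\rangle$ over the steps.

- A descent step contributes at most $-\epsilon h\le-h^2/\eta_H$.
- A perturbation contributes at most $\epsilon r=h^2/(2\eta_H)$.
- The $n\ge1$ gradient steps of a broken phase contribute at most $-nh^2/\eta_H$, since their squared lengths sum to $nh^2$ and their stepsizes are at most $\eta_H$.

Suppose nothing is returned. For some $N\in[T-\tau,T]$, the first $N$ iterations consist of descent steps and complete broken phases. Since $n-\frac12\ge(n+1)/4$, smoothness with (5), (7) and (8) gives

$$\Phi(x_N)-\Phi(x_0)\le-\frac{Nh^2}{4\eta_H}+O(\Lambda)\sum_{t<N}(U_t\ell_{t+1}+\ell_{t+1}^2)\le-\frac{Nh^2}{4\eta_H}+O(\Lambda Nh^2)\le-\frac{Nh^2}{8\eta_H}.$$

This contradicts the choice of $T$.

Now let $x_m$ be returned, and take $t=m+\iota$. The movement rule gives $\|x_t-x_m\|\le\iota h$ and $\ell_{m+1},\dots,\ell_{t+1}\lesssim\sqrt\iota\,h$. Hence $\|v_t\|\lesssim\sqrt\iota\,h/\eta_H$. By (7), $U_t\lesssim(2^{-\iota}\sqrt\tau+\sqrt\iota)h$. Then (8) and smoothness give $\|\nabla\Phi(x_m)\|\lesssim\Lambda\iota^3h=\epsilon/\iota^4$. ∎

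Next we apply the same recursion to the difference of two runs.

**Lemma 4 (two runs).** *Let two good runs use the same samples, satisfy (6), agree before the perturbation at time $m$, and both return $x_m$. Put $H=\nabla^2\Phi(x_m)$. Then for every $n\le\tau$,*

$$\sum_{t=m+1}^{m+n}\|\hat v_t-H\hat x_t\|\lesssim\Lambda X,\qquad X:=\sum_{t=m+1}^{m+n}\|\hat x_t-\hat x_{t-1}\|.$$

*Proof.* By (5), (7) and Cauchy–Schwarz, each run travels a distance at most $\sum_t(\ell_t+KU_t)\lesssim\kappa\tau h\asymp\beta$ during these iterations. By (8), both start within $\kappa U_m\lesssim\beta$ of $\bar z=(x_m,y^*(x_m))$. Let $Z$ be the sum of $\|\Delta\hat z\|$ over all their moves. Then $\|\hat z\|\le Z\lesssim\beta$ throughout.

*Errors.* For each move, Assumption 3 gives

$$A\Delta z-A'\Delta z'=A\Delta\hat z+\hat A\Delta z',\qquad\|\hat A\|\lesssim Z.\tag{10}$$

The norms of the terms $\hat A\Delta z'$ sum to $O(\beta Z)$. The same holds with $A-\bar A$ in place of $A$, and then the first terms also sum to $O(\beta Z)$, by (i).

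A refresh resets $\hat\theta$ to the difference of $\nabla_yG_{S_3}-\nabla_yg$ at $z$ and $z'$. By (i) and Assumption 3, this has norm $O((\beta+Z)Z)$. So throughout,

$$\|\hat\theta\|\lesssim\beta Z,\qquad\text{and likewise}\qquad\|\hat\psi\|\lesssim\chi\beta Z.\tag{11}$$

*Recursion.* Let $V_t=\max_k\|\hat u_{t,k}\|+\beta Z$ for $t>m$, and $V_m=0$. By (10), the moves in $y$ contract $\hat u$ as in (9), and move $0$ changes it by at most $\|\hat x_t-\hat x_{t-1}\|$. Both statements hold up to terms of total norm $O(\beta Z)$. By (11), a refresh changes $\hat u$ by $O(\beta Z)$. Therefore

$$V_t\le\tfrac12V_{t-1}+\|\hat x_t-\hat x_{t-1}\|+O(\beta Z).$$

So $V=\sum_tV_t$ satisfies $V\lesssim X+\tau\beta Z$. Also $Z\le X+KV$. By (4), $V\lesssim X+V/\iota$, and hence $V\lesssim X$.

*Linearization.* Let $W=D_y\Gamma(\bar z)[\nabla_y^2g(\bar z)]^{-1}$, so that $\|W\|\lesssim\Lambda$. The map $\Gamma-W\nabla_yg$ equals $\nabla\Phi$ on the graph of $y^*$, and its $y$-derivative vanishes at $\bar z$. Its derivative at $\bar z$ is therefore $[H,\,0]$. Its derivative is also $O(\Lambda)$-Lipschitz, so

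$$\|\Gamma(z_t)-\Gamma(z_t')-W(\hat u_t-\hat\theta_t)-H\hat x_t\|\lesssim\Lambda\beta Z.$$

With (6) and (11), this gives $\|\hat v_t-H\hat x_t\|\lesssim\Lambda V_t$. Summing over $t$ finishes the proof. ∎

**Lemma 5 (escape).** *Fix $m<T$. The event $\mathcal E$ that the run is good and returns $x_m$ with $\lambda_{\min}(\nabla^2\Phi(x_m))<-\epsilon_H$ is negligible.*

*Proof.* Let $\mathbf e$ be a unit eigenvector of $H=\nabla^2\Phi(x_m)$ for its least eigenvalue $-\gamma$. Form a second run with the same samples and the same past. Its perturbation $p'$ keeps the part of $p$ orthogonal to $\mathbf e$ and resamples the remaining coordinate from its conditional law. Given the shared randomness, $\mathcal E$ and $\mathcal E'$ are independent and equally likely. By Jensen's inequality,

$$\Pr(\mathcal E)^2\le\Pr(\mathcal E\cap\mathcal E').$$

Assume $\mathcal E\cap\mathcal E'$ and (6). Put

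$$w_j=\hat x_{m+j},\qquad R=I-\eta_HH,\qquad b=1+\eta_H\gamma\le2,\qquad n=\lceil\iota/(\eta_H\gamma)\rceil\le\tau.$$

Then $w_0=0$ and $w_{j+1}=Rw_j+c_j$, where $c_0=w_1=p-p'$ and $c_j=-\eta_H(\hat v_{m+j}-Hw_j)$ for $1\le j\le n$. Consequently

$$w_j-w_{j-1}=c_{j-1}+\sum_{i=0}^{j-2}(R-I)R^{j-2-i}c_i.$$

The spectrum of $R$ lies in $[0,b]$, so $\|(R-I)R^l\|\le\eta_H\gamma b^l+1/(l+1)$. With $E=\sum_{j=1}^nb^{-j}\|c_j\|$, we obtain

$$\sum_{j=1}^nb^{-j}\|w_j-w_{j-1}\|\le(2+n\eta_H\gamma+\log n)(\|w_1\|+E)\lesssim\iota(\|w_1\|+E).$$

Lemma 4 holds for every initial segment, so by summation by parts it holds with the decreasing weights $b^{-j}$. Thus $E\lesssim\eta_H\Lambda\iota(\|w_1\|+E)$. Since $\eta_H\Lambda\iota=1/\iota$, we get $E\le\|w_1\|/2$. Projecting on $\mathbf e$,

$$1\ge2(\tau+1)h\ge|\langle w_{n+1},\mathbf e\rangle|\ge b^n(\|w_1\|-E)\ge2^{\iota-1}\|w_1\|.$$

Hence $\|p-p'\|\le r_0:=2^{1-\iota}$.

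Given $p'$, the coordinate $\langle p,\mathbf e\rangle$ is uniform on a centered interval. Therefore

$$\Pr(\|p-p'\|\le r_0)\le\Pr(|\langle p,\mathbf e\rangle|\le r_0)\le d_1r_0/r.$$

The last step holds because the ball contains the double cone over its equatorial section. This probability is negligible. ∎

*Proof of Theorem 1.* Lemmas 2, 3 and 5, with a union bound over $m$, give the guarantee.

To initialize $y_0$, we use inexact SARAH (Nguyen et al. (2021)): run Algorithm 2 $\iota$ times with $x=x_0$ and a refresh each time. Suppose a pass starts with $\|\nabla_yg\|=s$. As in Lemma 2, outside a negligible event it starts with $\|u\|\le s+O(h/\iota)$, halves $\|u\|$, and ends with $\|\theta\|\lesssim(s+h)/\iota$. So it ends with $\|\nabla_yg\|\le\frac34\max(s,h)$, and $\iota$ passes suffice.

Since $T=\tilde O(\Lambda\epsilon^{-2})$, the number of gradients of $G$ is

$$O\big((T+\iota)KS_4+(T/q+\iota)S_3\big)=\tilde O(\kappa\Lambda^2\epsilon^{-3}).\tag{12}$$

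With $S_2,S_1$ in place of $S_4,S_3$, the number of gradients of $F$ is $\tilde O(\kappa\Lambda^2\chi^{-2}\epsilon^{-3})=\tilde O(\kappa^3\epsilon^{-3})$. For $\Lambda=\kappa$ this proves Theorem 1. ∎

## B BILEVEL OPTIMIZATION

Here $\chi=\kappa^2$ and $\Lambda=\kappa^3$. Only Lemma 1 remains to be checked.

*Proof of Lemma 1 for bilevel problems.* Put

$$\bar J=\nabla^2_{xy}g,\qquad\bar H=\nabla_y^2g,\qquad P=[I,\,-\bar J\bar H^{-1}],\qquad\Gamma=P\nabla f.$$

Implicit differentiation gives $\Gamma(x,y^*(x))=\nabla\Phi(x)$. The maps $\nabla f,\bar J,\bar H$ and their derivatives are bounded and Lipschitz with constants $O(1)$. Also $\|\bar H^{-1}\|\le\kappa$ and $D(\bar H^{-1})=-\bar H^{-1}(D\bar H)\bar H^{-1}$. Hence $\|P\|\lesssim\kappa$ and $\|DP\|,\|D\Gamma\|\lesssim\kappa^2$, and $D\Gamma$ is $O(\kappa^3)$-Lipschitz.

Write $e_t=P(z_t)\psi_t+\omega$. The first term satisfies (6), because $\kappa^2\chi h=\Lambda\kappa h\lesssim\Lambda\beta$. For the second, (2) gives $\sum_{j=1}^QH_j\pi_{j-1}=\pi_0-\pi_Q$, and so

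$$\omega=(\bar J-J)\sum_{j=0}^Q\pi_j+\bar J\bar H^{-1}\Big[\sum_{j=1}^Q(H_j-\bar H)\pi_{j-1}+(I-\bar H)\pi_Q\Big].\tag{13}$$

Condition on the past, and note that $\iota/\sqrt B\le\chi h$. Freedman's inequality gives $\|H_j-\bar H\|\le1/(2\kappa)$. Since $\|\pi_0\|\le M+\chi h$, it follows that $\|\pi_j\|\lesssim e^{-j/(2\kappa)}$.

*One run.* Apply Freedman's inequality to the first term of (13) and to the sum in brackets. Using $\sum_j\|\pi_j\|\lesssim\kappa$ and $\sum_j\|\pi_j\|^2\lesssim\kappa$, we get

$$\|\omega\|\lesssim\kappa\iota/\sqrt B+\kappa\iota\sqrt{\kappa/B'}+\kappa e^{-\iota/2}.\tag{14}$$

This is always $O(\sqrt\kappa\,\Lambda h)$, and it is $O(\Lambda h)$ when $B'\ge\kappa B$.

For convex samples, a sample Hessian $Y$ satisfies $0\preceq Y\preceq I$. Since also $\bar H\preceq2H_j$,

$$\mathbb E_Y\|(Y-\bar H)\pi_{j-1}\|^2\le\pi_{j-1}^\top\bar H\pi_{j-1}\le2(\|\pi_{j-1}\|^2-\|\pi_j\|^2).$$

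The conditional variances in the bracketed sum then telescope to $O(1/B')$. So $B'=B$ already gives $\|\omega\|\lesssim\Lambda h$.

*Two runs.* Put $\Omega=\|\hat z_t\|+\|\hat\psi_t\|$. By Assumption 3, each sample Hessian or Jacobian differs between the runs by $O(\Omega)$. From $\|\hat\pi_0\|\le\Omega$ and $\hat\pi_j=(I-H_j)\hat\pi_{j-1}-\hat H_j\pi'_{j-1}$, we get

$$\|\hat\pi_j\|\lesssim(1+j)e^{-j/(2\kappa)}\Omega\lesssim\kappa\Omega\,e^{-j/(4\kappa)}.$$

The factor $\bar J\bar H^{-1}$ differs by $O(\kappa^2\Omega)$. Subtract the two copies of (13) and apply Freedman's inequality to the differences of the increments. Each bound in (14) is multiplied by $O(\kappa\Omega)$, so

$$\|\hat\omega\|\lesssim\kappa^{3/2}\Lambda h\,\Omega\le\Lambda\beta\,\Omega.$$

Since $\Lambda\beta\le\kappa\sqrt{\kappa\epsilon}\le\kappa$, this proves (6). ∎

*Proof of Theorem 2.* Appendix A now applies, and (12) gives the gradient counts. There are $TS_5$ Jacobian-vector products and $TQB'$ Hessian-vector products. Substituting $T=\tilde O(\kappa^3\epsilon^{-2})$, $Q=\tilde O(\kappa)$ and $S_5=B=\tilde O(\kappa^2\epsilon^{-2})$ gives the stated bounds. ∎

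## C AUXILIARY PROPOSITION

**Proposition 2 (Freedman's inequality).** *Let $X_i$ be martingale differences that are vectors or matrices with at most $d$ rows and columns. Suppose $\|X_i\|\le b_i$ with $b_i$ predictable. Fix $s>0$ and $\iota\ge6$. With probability at least $1-2de^{-\iota}$, the bound $\|\sum_{i\le n}X_i\|\le\iota s$ holds for every $n$ such that*

$$\max_{i\le n}b_i\le s\qquad\text{and}\qquad\sum_{i\le n}\mathbb E_{i-1}\|X_i\|^2\le s^2.$$

This is Corollary 1.3 of Tropp (2011), applied to $X_i\mathbf 1\{b_i\le s\}$ with increment bound $s$, variance bound $s^2$ and deviation $\iota s$.

## D PROOF OF PROPOSITION 1

Theorems 1 and 2 do not depend on this section. Its notation is local.

*The instance.* Set

$$\gamma=\epsilon^{0.45},\quad\ell=\epsilon^{0.3},\quad c=\sqrt{\gamma/\ell},\quad g_0=\tfrac12\min(\epsilon,\sqrt{\bar D}/\eta_H),\quad b=\eta_Hg_0,\quad R=20\max(r,b).$$

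Then $\vartheta=(b/R)^2=\tilde\Theta(1)$. Fix three smooth functions:

- $\phi_0$ on $\mathbb R^3$ has compact support and equals $1$ on the unit ball;
- $\phi_1$ on $\mathbb R$ has compact support and equals $s^2/2$ on $[-1,1]$;
- $\phi_2$ on $\mathbb R$ has period $2$ and equals $(-1)^j$ within $1/4$ of each integer $j$.

For $x=(s_1,s_2,s_3)$, $w=cs_1+s_2$ and a uniform sign $\xi$, let

$$F=\phi_0(x)\Big(-\frac\gamma2s_1^2+\frac\ell2s_2^2-g_0s_3\Big)-\frac{y^2}2+\xi\,b^2\phi_1(w/R)\,\phi_2(s_3/b).$$

The first term is $\Phi$, and it and its first three derivatives are $O(1)$. The last term has mean zero, and its first two derivatives are $O(1)$. So all problem constants are $O(1)$. For the bilevel instance, delete $-y^2/2$ and take $G=y^2/2$; the iterates are the same.

*The dynamics.* Start at the origin. Then $y$ stays $0$ and $v_0=(0,0,-g_0)$, so an escaping phase starts at $m=0$. No further refresh occurs in it, since $t_{thres}<q$.

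After the perturbation, $s_3$ has a symmetric unimodal law. So with probability at least $1/3$, $s_3/b$ is within $1/4$ of an integer. Assume this.

While the phase lasts with $|w|\le R$ and $\|x\|\le1$, the coordinate $s_3$ advances by $b$ at each step, and $\phi_2$ alternates in sign. The accumulated error is a multiple of $(c,1,0)$. Hence $v=(cA,B,-g_0)$ with $B-A=\ell w$, and

$$A^+=(1+\eta_H\gamma)A+N,\qquad B^+=(1-\eta_H\ell)B+N.\tag{15}$$

With $\bar\xi$ the mean of $S_2$ fresh signs, the noise is

$$N=\pm\vartheta\bar\xi(w+w^+)=\zeta\big[(1-\eta_H\ell/2)B-(1+\eta_H\gamma/2)A\big],\qquad\zeta=\pm2\vartheta\bar\xi/\ell.$$

The variable $\zeta$ is symmetric, with variance $\varsigma^2=\tilde\Theta(\epsilon^{0.4})$ and $\mathbb E|\zeta|^3=O(\varsigma^3)$. Note that $\eta_H\gamma+(\eta_H\ell)^2=o(\varsigma^2)$ and $\varsigma^2=o(\eta_H\ell)$.

*A supermartingale.* Run the linear recursion (15) for all time, and let $V=(A^2+B^2/4)^{1/4}$. This function is smooth near the ellipse $V=1$ and grows sublinearly. So uniformly on that ellipse, Taylor's formula gives

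$$\mathbb EV^+-V=-\frac{\eta_H\ell B^2}8+\frac{\varsigma^2}2(B-A)^2(\partial_A+\partial_B)^2V+o(\varsigma^2).$$

At $B=0$ the second term equals $-\varsigma^2/16$. It stays below $-\varsigma^2/32$ while $|B|$ is at most a small absolute constant. For larger $|B|$ the first term dominates. By homogeneity, $V$ is a nonnegative supermartingale when $\epsilon$ is small.

*Conclusion.* The perturbation step adds an error of at most $2r|\bar\xi|$ to $A$ and $B$. So initially $|A|,|B|\le2\ell r$ with probability $1-o(1)$. By the maximal inequality, $V$ never doubles with conditional probability at least $1/2$. In that case $|A|+|B|\le20\ell r$ at all times.

By induction the algorithm follows (15), with

$$|w|\le R,\qquad\|v\|\le g_0+20\ell r\le\sqrt{\bar D}/\eta_H,\qquad\|x\|\le r+t_{thres}\sqrt{\bar D}<1.$$

The phase is never broken. With probability at least $1/6-o(1)$, PRGDA returns the origin, where $\lambda_{\min}(\nabla^2\Phi)=-\epsilon^{0.45}$. ∎
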